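\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}

\title{Output Following of a Sampled Active Leader by Linear Heterogeneous Agents: Optimal Energy Ratio, Lag and Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies heterogeneous linear time-invariant followers whose outputs must pass through the samples of a leader with unknown dynamics. Each sample is due $\ell$ sampling instants after it is taken. Chung and Kia solved the full-state case with minimum energy and left general output following open. We consider controllable and observable followers that receive every sample together with its due time. The sampling intervals are arbitrary, subject to an upper bound below the followers' Nyquist limit. We determine exactly the least worst-case ratio between the energy of a causal law and the energy needed with full knowledge of the future. When this ratio is finite, a linear law attains it, and advance knowledge of all sampling times does not improve it. One rank condition decides whether the ratio is finite for some lag. For a right-invertible follower, it is finite exactly when the follower is minimum phase, has a vector relative degree in suitable output coordinates, and has a lag at least equal to its largest relative degree. For followers starting at rest, we also characterize when all outputs can coincide at all times while every follower keeps a finite ratio. For the double integrator, the optimal ratio is $\coth^2((\ell-1)\ln(2+\sqrt3))$.
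\end{abstract}

\section{Introduction}
In leader-following problems for multi-agent systems, the leader is often known only through samples, such as successive positions of a target. Chung and Kia~\cite{CK} showed that heterogeneous linear followers can reach each sample of the leader's \emph{state} by the next sampling time with minimum energy. They extended this to outputs $y=Cx$ when $CB$ has full row rank, and named general output following as future work.

Outputs change the nature of the problem. A prescribed state decouples consecutive sampling intervals, so a minimum energy transfer on each interval is optimal overall. A prescribed output leaves part of the state free, and the best value of that part depends on samples not yet taken. Minimizing the energy interval by interval can even destabilize a triple integrator (Section~\ref{sec:ex}). We therefore ask which followers can stay within a constant factor of the minimum energy, what the best factor is, and how much lag it requires.

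\emph{Literature review}:
Output synchronization to an autonomous signal rests on the internal model principle~\cite{WSA}. Active leaders with linear dynamics and bounded inputs are treated in~\cite{LLRX,YMWY}. When all samples are known in advance, the minimum energy motion is a control theoretic spline~\cite{EM}, computable by Kalman recursions~\cite{WS}. For a chain of $r$ integrators, Favard's local interpolation~\cite{Fav,dB} stays within a mesh-independent factor of the optimum and looks $r$ points ahead. This is the closest precedent for the sufficiency part of Theorem~\ref{thm:rank}. Causal approximations of uniformly sampled splines are designed in~\cite{NY}.

Competitive ratios for disturbance rejection are studied in~\cite{Shi,GH}, and an exact formula is derived in~\cite{SLH} from a Nehari problem. Our formula for a \emph{known} sampling schedule is of the same type, as is Arveson's distance formula~\cite{Arv}. Optimal $H^\infty$ feedback under sampling times that are not known in advance appears in~\cite{Mir}, without interpolation constraints. To our knowledge, neither the optimal ratio for exact interpolation under unknown schedules nor the class of plants for which it is finite has been determined. Our proofs use the min--max reasoning of $H^\infty$ control~\cite{BB} and the small-time scaling of controllable systems~\cite{Sei}.

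\emph{Statement of contributions}:
We work with controllable and observable followers that receive the samples without delay. The sampling intervals have a sub-Nyquist upper bound and no positive lower bound. We prove three results.
\begin{itemize}
\item The optimal energy ratio over all causal laws, linear or not, is the least constant in an explicit matrix inequality. The transfer law of~\cite{CK} attains it when its target state is chosen by a quadratic saddle-point problem.
\item A rank condition is necessary and sufficient for some lag to give a finite ratio. We find the least such lag for right-invertible followers, and an upper bound on it for the others. Some invertible followers without any zeros fail the condition.
\item For followers starting at rest and without offsets, we give necessary and sufficient conditions for exact output synchronization with a finite ratio for each follower.
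\end{itemize}

\emph{Organization}:
Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. Appendices A, B and C prove the three theorems.

\section{Notations}\label{sec:not}
The Euclidean norm is $|\cdot|$. The $L^2$ norm on an interval $I$ is $\|\cdot\|_I$, and we omit $I$ when it is the whole domain. The energy of an input $u$ is $\|u\|^2$. For $M\succeq0$ we set $|x|_M^2=x^\top M^+x$ if $x\in\range M$, and $|x|_M=\infty$ otherwise. Here $M^+$ is the pseudoinverse. We use the standard facts
\begin{equation}\label{eq:conv}
|x|^2_{M+M'}=\min_{\xi}\big(|x-\xi|_M^2+|\xi|^2_{M'}\big),\qquad
M\preceq M'\iff|\cdot|_{M'}\le|\cdot|_M .
\end{equation}
The controllability Gramian is $G(T)=\int_0^T\e^{At}BB^\top\e^{A^\top t}dt$. A rational matrix is \emph{stable} if it is proper and has no pole in $\operatorname{Re}s\ge0$. Transfer matrices act causally on signals, from zero initial conditions. The letter $K$ denotes constants that may change from line to line. They may depend on the models, the lag and the bound $\bar T$ below, but not on the schedule or the signals.

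\section{Problem definition}\label{sec:prob}
The followers are
\[
\dot x^i=A^ix^i+B^iu^i,\qquad y^i=C^ix^i\in\R^p,\qquad i=1,\dots,N .
\]
Each is controllable and observable, and $C^i$ has full row rank. State and input dimensions may differ. We drop the index $i$ when discussing one follower, and write $n$ for its order.

The leader is an arbitrary signal $x^0(t)\in\R^p$, sampled at times $t_{1-\ell}<\dots<t_0=0<t_1<\cdots$. The integer $\ell\ge1$ is the \emph{lag}. A \emph{schedule} is a sequence $\sigma=(t_k)_{k\ge0}$ with $t_k\to\infty$ and $0<T_k:=t_{k+1}-t_k\le\bar T$. Throughout, we assume
\begin{equation}\label{eq:nyq}
\omega\bar T<\pi,
\end{equation}
where $\omega$ is the largest imaginary part of an eigenvalue of any $A^i$. For real spectra this is no restriction. The followers start at time $0$, and their objective is
\begin{equation}\label{eq:obj}
y^i(t_k)=w^i_k:=x^0(t_{k-\ell})-F^{i0}(t_{k-\ell}),\qquad k\ge1,
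\end{equation}
where $F^{i0}$ is a locally known offset. The \emph{waypoints} $w_k$ are thus arbitrary vectors. The problem of~\cite{CK} is the case $C^i=I$, $\ell=1$.

Every follower has a path to the leader in the interaction digraph. Each sample is forwarded along these paths without delay, together with its due time. A \emph{lag-$\ell$ law} therefore chooses an $L^2$ input on $(t_k,t_{k+1}]$ as an arbitrary function of $x(0)$ and $(t_j,w_j)_{j\le k+\ell}$, and it must achieve~\eqref{eq:obj}. Our lower bounds also apply to networks that deliver less information.

A law is \emph{$\gamma$-competitive} if its input satisfies $\|u\|^2\le\gamma\|v\|^2$ whenever $v\in L^2(0,\infty)$ meets all the waypoints from the same initial state. Let $E_m$ be the least energy needed to meet $w_1,\dots,w_m$. An equivalent requirement, meaningful also for leaders that never stop maneuvering, is that for all data
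\begin{equation}\label{eq:any}
\|u\|^2_{[0,t_k]}\le\gamma E_{k+\ell-1},\qquad k\ge1 .
\end{equation}
To obtain~\eqref{eq:any}, replace the waypoints after $w_{k+\ell-1}$ by samples of the freely continued minimizer; this does not change $u$ on $[0,t_k]$. For the converse, let $k\to\infty$.

We write $\Gamma_\ell$ for the infimum of the $\gamma$ for which one law is $\gamma$-competitive on all schedules. We write $\Gamma_\ell(\sigma)$ for the corresponding infimum when the schedule $\sigma$ is fixed and known in advance. Both lie in $[1,\infty]$.

\section{Main result}\label{sec:main}
We begin with the deterministic form of the Kalman recursion; compare~\cite{WS}.

\begin{lem}\label{lem:kal}
Fix a state $\hat x_k$ at time $t_k$ and put $P_{k,k}=0$. For $j\ge k$ define
\begin{align*}
\Pi_j&=\e^{AT_j}P_{k,j}\e^{A^\top T_j}+G(T_j),\\
P_{k,j+1}&=\Pi_j-\Pi_jC^\top(C\Pi_jC^\top)^{-1}C\Pi_j,\\
\hat x_{j+1}&=\e^{AT_j}\hat x_j+\Pi_jC^\top(C\Pi_jC^\top)^{-1}(w_{j+1}-C\e^{AT_j}\hat x_j).
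\end{align*}
The least energy needed to meet $w_{k+1},\dots,w_m$ and end at $x(t_m)=b$ exceeds the least energy with a free endpoint by $|b-\hat x_m|^2_{P_{k,m}}$. Moreover, $\range P_{k,m}=\ker C$ for $m>k$.
\end{lem}
\begin{proof}
Use induction on $m$. By~\eqref{eq:conv}, one more interval gives the excess $|b-\e^{AT_j}\hat x_j|^2_{\Pi_j}$, with $\Pi_j\succ0$. Restrict this to $Cb=w_{j+1}$ and complete the square.
\end{proof}

From now on, $\hat x_m$ refers to the recursion started at $\hat x_0=x(0)$. The matrices $P_{k,m}$ describe the past, and we need a counterpart for the future. Call $z\in L^2(0,\infty)$ a \emph{nulling input} for a state $\xi$ if it keeps $y\equiv0$ from $\xi$. The states that have one form a subspace $\ZZ$. The nulling input $z_\xi$ of least norm is linear in $\xi$, and it is nonzero for $\xi\ne0$ by observability. Hence there is a unique $Z\succeq0$ with
\[
\range Z=\ZZ,\qquad|\xi|_Z^2=\|z_\xi\|^2\quad(\xi\in\ZZ).
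\]
For a known schedule, define $Z_m$ in the same way, starting at $t_m$ and requiring only $y(t_j)=0$ for all $j\ge m$. It is well defined by Lemma~\ref{lem:obs} in Appendix A, and its range is $\ker C$. We let $\bar Z_m=Z_m$ when the schedule is known, and $\bar Z_m=Z$ otherwise.

Our law has one parameter $\gamma\ge1$. At time $t_k$ put $m=k+\ell$. For $Ca=w_{k+1}$, consider the least-energy motion on $[t_k,t_m]$ that starts at $x(t_k)$, has state $a$ at $t_{k+1}$, and meets the known waypoints. Its energy $J_k(a)$ is a strictly convex quadratic function of $a$, and its terminal state $b_k(a)$ is affine in $a$. Set
\begin{align}
S_m&=P_{k+1,m}+(1-\gamma^{-1})\bar Z_m,\nonumber\\
f_k(a,b)&=J_k(a)+|b-b_k(a)|^2_{S_m}-\gamma|b-\hat x_m|^2_{P_{0,m}},\nonumber\\
a_k&=\operatorname*{argmin}_{Ca=w_{k+1}}\ \sup_{Cb=w_m}f_k(a,b),\label{eq:target}\\
u(t)&=B^\top\e^{A^\top(t_{k+1}-t)}G(T_k)^{-1}\big(a_k-\e^{AT_k}x(t_k)\big),\qquad t\in(t_k,t_{k+1}].\label{eq:law}
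\end{align}

\begin{thm}[The optimal energy ratio]\label{thm:ratio}
Under the assumptions of Section~\ref{sec:prob}, the following hold, with the value $\infty$ when no $\gamma$ qualifies.
\begin{itemize}
\item[(a)] $\Gamma_\ell(\sigma)$ is the least $\gamma\ge1$ such that
\begin{equation}\label{eq:known}
P_{0,m}+Z_m\preceq\gamma\,(P_{m-\ell+1,m}+Z_m)\qquad\text{for all }m\ge\ell .
\end{equation}
\item[(b)] $\Gamma_\ell$ is the least $\gamma\ge1$ such that
\begin{equation}\label{eq:lmi}
P_{0,m}+Z\preceq\gamma\,(P_{m-\ell+1,m}+Z)\qquad\text{for all schedules and all }m\ge\ell .
\end{equation}
Moreover, $\Gamma_\ell=\sup_\sigma\Gamma_\ell(\sigma)$.
\item[(c)] If $\gamma\ge1$ satisfies the relevant inequality, then \eqref{eq:target}--\eqref{eq:law} is well defined, linear in the initial state and the waypoints, and $\gamma$-competitive.
\end{itemize}
\end{thm}

The proof is in Appendix A.

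\begin{rem}[One step of lag]\label{rem:one}
If $C=I$, all matrices in~\eqref{eq:lmi} vanish. Then $\Gamma_1=1$ and \eqref{eq:law} is the input of~\cite{CK}. For general $C$, Lemma~\ref{lem:obs} bounds $P_{0,m}$ uniformly, so $\Gamma_1<\infty$ if and only if $\ZZ=\ker C$. On a known schedule whose intervals are bounded below, $\Gamma_1(\sigma)$ is always finite, because steering to the origin in one interval gives $|\xi|_{Z_m}\le\mathrm{const}\cdot|\xi|$ on $\ker C$. The obstructions below therefore concern bounds that are uniform over schedules.
\end{rem}

We next decide when $\Gamma_\ell$ is finite. Let
\[
\YY_0=\{0\},\qquad\YY_j=\range[\,CB\ \ CAB\ \cdots\ CA^{j-1}B\,],\qquad\nu=\min\{j:\YY_j=\R^p\}.
\]
Choose output coordinates in which every $\YY_j$ is spanned by coordinate vectors. Let $c_\alpha$ be the rows of $C$ and $r_\alpha$ their relative degrees. Then $\YY_j$ consists of the coordinates with $r_\alpha\le j$, and $\nu=\max_\alpha r_\alpha$. Let $D$ be the matrix with rows $c_\alpha A^{r_\alpha-1}B$, and let $D_j$ consist of those rows with $r_\alpha\ge j$. Define
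\[
\rho=\sum_{j=1}^{\nu}\rank D_j .
\]
Another choice of such coordinates only recombines rows of $D$ with equal $r_\alpha$, so $\rho$ is well defined. A follower is \emph{right invertible} if $H(s)=C(sI-A)^{-1}B$ has rank $p$ over $\R(s)$. It is \emph{minimum phase} if it has no invariant zero in $\operatorname{Re}s\ge0$.

\begin{thm}[Followers with a finite ratio]\label{thm:rank}
Under the assumptions of Section~\ref{sec:prob}, the following hold.
\begin{itemize}
\item[(a)] $\Gamma_\ell<\infty$ for some $\ell$ if and only if
\begin{equation}\label{eq:rank}
\rho+\dim\ZZ=n .
\end{equation}
In that case $\Gamma_\ell<\infty$ for every $\ell\ge\nu$.
\item[(b)] A right-invertible follower has $\Gamma_\ell<\infty$ if and only if it is minimum phase, $D$ has full row rank, and $\ell\ge\nu$.
\item[(c)] Suppose \eqref{eq:rank} holds. If $\ZZ=\{0\}$, then $\Gamma_\ell\to1$ exponentially as $\ell\to\infty$. Otherwise $\inf_\ell\Gamma_\ell>1$.
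\end{itemize}
\end{thm}

The proof is in Appendix B.

\begin{rem}[Meaning of the rank condition]
A short burst of samples reveals $\rho$ components of the state of a clairvoyant follower accurately enough to copy them at comparable cost. An error in the remaining components must be absorbed without affecting the output, which is possible with finite energy precisely on $\ZZ$. Condition~\eqref{eq:rank} says that these two mechanisms account for the whole state.
\end{rem}

Finally, we ask whether different followers can also agree between samples, while each is still compared with its \emph{own} minimum energy.

\begin{thm}[Full synchronization for heterogeneous followers]\label{thm:sync}
Under the assumptions of Section~\ref{sec:prob}, let all initial states and offsets be zero. There are lag-$\ell$ laws that give $y^1(t)=\dots=y^N(t)$ for all $t\ge0$, and are $\gamma$-competitive on all schedules for some finite $\gamma$, if and only if
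\begin{itemize}
\item[(i)] $\Gamma^i_\ell<\infty$ for every $i$;
\item[(ii)] the transfer matrices $H^i$ have the same column space over $\R(s)$;
\item[(iii)] for every $j$, the subspace $\YY^i_j$ does not depend on $i$.
\end{itemize}
\end{thm}

The proof is in Appendix C. Its construction uses all the followers' models, whereas \eqref{eq:law} uses only the local one. Single-output followers are right invertible, so the last two theorems give the following.

\begin{cor}[Single-output followers]\label{cor:siso}
For $p=1$, the laws of Theorem~\ref{thm:sync} exist if and only if all followers are minimum phase, they share one relative degree $r$, and $\ell\ge r$.
\end{cor}

\section{Demonstrative examples}\label{sec:ex}

\subsection{Exact ratios for a double integrator}
Let $\ddot y=u$, so that $Z=0$. We identify matrices with range in $\ker C$ with their velocity entry. Moving between two zeros of $y$ in time $T$, with end velocities $a$ and $b$, costs $4(a^2+ab+b^2)/T$. Hence
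\[
P_{k,j+1}=\frac{2P_{k,j}+\sqrt3\,\zeta_j}{\sqrt3\,P_{k,j}/\zeta_j+2},\qquad\zeta_j=\frac{T_j}{2\sqrt3}.
\]
This is a M\"obius map of determinant one. Let $\ell\ge2$ and $k=m-\ell+1$, and let $(M_{ij})$ be the product of the $\ell-1$ coefficient matrices from $t_k$ to $t_m$. Then
\[
\frac{P_{0,m}}{P_{k,m}}=\frac{M_{11}P_{0,k}+M_{12}}{M_{21}P_{0,k}+M_{22}}\cdot\frac{M_{22}}{M_{12}}\le\frac{M_{11}M_{22}}{M_{11}M_{22}-1}.
\]
The entry $M_{11}$ is a positive combination of products of ratios of the $\zeta_j$, and $M_{22}$ is the same combination of their reciprocals. By the Cauchy--Schwarz inequality, $M_{11}M_{22}$ is smallest for equal intervals. Its value is then $\cosh^2((\ell-1)\varphi)$, where $\varphi=\ln(2+\sqrt3)$. Shrinking these equal intervals with $P_{0,k}$ fixed gives equality in the limit. Therefore
\[
\Gamma_\ell=\coth^2((\ell-1)\varphi):\qquad\Gamma_1=\infty,\quad\Gamma_2=\tfrac43,\quad\Gamma_3=\tfrac{49}{48},\quad\Gamma_4=\tfrac{676}{675}.
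\]
On a known periodic schedule, $P_{k,m}=\zeta\tanh((m-k)\varphi)$. The optimal nulling velocities are geometric with ratio $\sqrt3-2$, which gives $Z_m=\zeta$. Thus $\Gamma_\ell(\sigma)=1+(2-\sqrt3)^{2(\ell-1)}$.

\subsection{Two ways to fail}
Let $\dddot y=u$, $T_k=1$ and $w_k=0$. If each interval uses the least energy that meets the next waypoint, the sampled pair $(\dot y,\ddot y)$ is multiplied at each step after the first by
\[
\begin{bmatrix}-3/2&-1/4\\-10/3&-2/3\end{bmatrix}.
\]
This matrix has the eigenvalue $-(13+\sqrt{145})/12\approx-2.09$, so that rule is unstable. In contrast, \eqref{eq:law} with $\ell=3$ and $\gamma=\Gamma_3<\infty$ is competitive on all schedules.

Now let $\dot x_1=u_1$, $\dot x_2=x_1+x_3$, $\dot x_3=x_4$, $\dot x_4=u_2$ and $y=(x_1,x_2)$. This follower is invertible and has no zeros. Its relative degrees are $(1,2)$, and both rows of $D$ equal $[1\ \ 0]$. Thus $\rho+\dim\ZZ=2<4$, and no law with any fixed lag has a finite ratio over all schedules.

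\subsection{A heterogeneous mechanical group}
Take the seven mass-spring-damper followers of~\cite{CK}, starting at rest, and suppose only the leader's position is sampled. Each has relative degree two and no zeros, and \eqref{eq:nyq} holds with $\bar T=1$. By Corollary~\ref{cor:siso}, two steps of lag are necessary and sufficient for them to move identically with finite energy ratios. If a single integrator joins the group, no lag suffices.

\section{Conclusion}\label{sec:con}
For controllable and observable linear followers under the sampling bound~\eqref{eq:nyq}, we found the optimal energy ratio for output following and a linear law that attains it. We characterized when some lag makes the ratio finite, and when followers starting at rest can in addition be fully synchronized. For followers that satisfy~\eqref{eq:rank} but are not right invertible, the least lag is at most $\nu$ and can be smaller; we have not found a closed formula for it. Measurement noise and input constraints are not covered.

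\section*{Appendix A}
\setcounter{lem}{0}\renewcommand{\thelem}{A.\arabic{lem}}
We first show that a trajectory with zero samples is controlled by its input.

\begin{lem}\label{lem:obs}
Let $(C,A)$ be observable and satisfy~\eqref{eq:nyq}. There is $L>0$ with the following property, for every schedule and every $t\ge L$. If a trajectory with input $v$ has zero output at all sampling times in $[t-L,t]$, then $|x(t)|\le K\|v\|_{[t-L,t]}$. Consequently, if $x(0)=0$ and $y(t_j)=0$ for $j\le m$, then
\begin{equation}\label{eq:obs}
\sup_{[0,t_m]}|x|+\|x\|_{[0,t_m]}\le K\|v\|_{[0,t_m]} .
\end{equation}
\end{lem}
\begin{proof}
Let $\xi\ne0$. Some component of $C\e^{-As}\xi$ is nonzero. Up to a constant factor, it equals $s^q\e^{\beta s}(g(s)+o(1))$ as $s\to\infty$, where $g$ is a real trigonometric sum with frequencies at most $\omega$ and $\sup|g|=1$. The Duffin--Schaeffer inequality~\cite[Ch.~11]{Boas} states that $(g')^2+\omega^2g^2\le\omega^2$. Hence $\arccos g$ is $\omega$-Lipschitz. By almost periodicity, $\limsup_{s\to\infty}|g(s)|=1$. Since $\omega\bar T/2<\pi/2$, there are arbitrarily distant closed intervals of length $\bar T$ on which $|g|$ exceeds a fixed positive number. On one of them, $C\e^{-As}\xi$ has no zero.

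Compactness of the unit sphere now gives $L,c>0$ such that, for every $\xi$, we have $|C\e^{-As}\xi|\ge c|\xi|$ on some closed subinterval of $[0,L]$ of length $\bar T$. Take $\xi=x(t)$. That subinterval contains an $s$ for which $t-s$ is a sampling time. There $Cx(t-s)=0$, while $|x(t-s)-\e^{-As}x(t)|\le K\|v\|_{[t-L,t]}$. This proves the first claim. If $x(0)=0$, variation of constants gives $|x(t)|\le K\|v\|_{[0,t]}$ for $t<L$. Squaring and integrating these pointwise bounds completes~\eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Write $x^v$ for the trajectory produced by an input $v$.

\emph{Lower bounds.} Subtracting the free response, assume $x(0)=0$. Fix $t_1,\dots,t_m$ with $m\ge\ell$, and fix $\lambda\in\R^n$. Put $k=m-\ell+1$, $P=P_{0,m}$ and $W=P_{k,m}$. Let $z_*$ be the least nulling input for $\bar Z_m\lambda$, placed on $[t_m,\infty)$. Here nulling is meant in the sense that defines $\bar Z_m$. If $z$ is any nulling input for a state $\xi$, then $z-z_\xi$ nulls the zero state and is orthogonal to $z_*$. Polarization therefore gives
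\begin{equation}\label{eq:pair}
\langle z_*,z\rangle=\lambda^\top\xi,\qquad\|z_*\|^2=\lambda^\top\bar Z_m\lambda .
\end{equation}
On $[0,t_m]$, let $v$ reach $P\lambda$ with zero samples and least energy. After $t_m$, let $v=-z_*$. Then $\|v\|^2=\lambda^\top(P+\bar Z_m)\lambda$. Use the output samples of $v$ as waypoints.

Since $E_m=0$, a $\gamma$-competitive law has $u=0$ on $[0,t_k]$ by~\eqref{eq:any}. It also has zero samples up to $t_m$, and $\|u\|^2\le\gamma\|v\|^2$. In case (a), the restriction of $u-v$ to $[t_m,\infty)$ is a nulling input for $x^u(t_m)-P\lambda$.

In case (b), assume only that each schedule has its own $\gamma$-competitive law. Continue $t_1,\dots,t_m$ with intervals of constant length $h$, and let $u$ be a weak limit point of the resulting inputs as $h\to0$. Along the subsequence, the outputs converge locally uniformly. Thus $u$ has the properties just listed, and its output equals that of $v$ on all of $[t_m,\infty)$. Again $u-v$ is a nulling input for $x^u(t_m)-P\lambda$.

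In both cases $|x^u(t_m)|_W\le\|u\|_{[t_k,t_m]}$. By~\eqref{eq:pair} and the Cauchy--Schwarz inequality,
\[
\lambda^\top(P+\bar Z_m)\lambda=\lambda^\top x^u(t_m)-\langle z_*,u\rangle\le\big(\lambda^\top(W+\bar Z_m)\lambda\big)^{1/2}\|u\| .
\]
Together with $\|u\|^2\le\gamma\lambda^\top(P+\bar Z_m)\lambda$, this gives~\eqref{eq:known} or~\eqref{eq:lmi}.

\emph{The law.} Assume the relevant inequality. We prove the following by induction on $k\ge0$, where $m=k+\ell-1$.

\smallskip
$(I_k)$ For every input $v$ on $[0,t_m]$ that meets $w_1,\dots,w_m$, the input already applied on $[0,t_k]$ has an extension $\tilde u$ to $[0,t_m]$ that meets these waypoints and satisfies
\begin{equation}\label{eq:inv}
\|\tilde u\|^2+|x^{\tilde u}(t_m)-x^v(t_m)|^2_{(1-1/\gamma)\bar Z_m}\le\gamma\|v\|^2 .
\end{equation}

For $k=0$, take $\tilde u=v$. Assume $(I_k)$, and let $v$ meet $w_1,\dots,w_{m+1}$. Apply $(I_k)$ to its restriction, and put $\xi=x^{\tilde u}(t_m)-x^v(t_m)$. Extend $\tilde u$ by $v+z_\xi$ on $I=(t_m,t_{m+1}]$. This meets $w_{m+1}$, and the new state difference $\xi'$ satisfies
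\[
\|z_\xi\|_I^2+|\xi'|^2_{\bar Z_{m+1}}\le|\xi|^2_{\bar Z_m}.
\]
For $\gamma>1$ we have $\|v+z_\xi\|_I^2\le\gamma\|v\|_I^2+\frac{\gamma}{\gamma-1}\|z_\xi\|_I^2$. For $\gamma=1$, \eqref{eq:inv} forces $\xi=0$. In either case, \eqref{eq:inv} holds at index $m+1$. Choose $v$ of least energy with endpoint $b$. Lemma~\ref{lem:kal} and~\eqref{eq:conv} then give
\begin{equation}\label{eq:maxmin}
\|u\|^2_{[0,t_k]}+\min_a f_k(a,b)\le\gamma E_{m+1}\qquad\text{whenever }Cb=w_{m+1}.
\end{equation}

We must now choose one $a$ that works for all $b$. The assumed inequality says that $P_{0,m+1}\preceq\gamma S_{m+1}$. Hence $f_k$ is a finite quadratic function on its affine domain, concave in $b$. It is also strictly convex in $a$. The quadratic function $g(b)=\min_af_k(a,b)$ is bounded above by~\eqref{eq:maxmin}, so it has a maximizer $b^*$. Let $a^*$ minimize $f_k(\cdot,b^*)$. Along the affine domain, $\nabla_bf_k(a^*,b^*)=\nabla g(b^*)=0$. Concavity gives
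\[
f_k(a^*,b)\le f_k(a^*,b^*)\le f_k(a,b^*)\qquad\text{for all admissible }a,b,
\]
and the second inequality is strict for $a\ne a^*$. Thus $a^*$ is the unique solution $a_k$ of~\eqref{eq:target}, and
\[
\|u\|^2_{[0,t_k]}+f_k(a_k,b)\le\gamma E_{m+1}\qquad\text{whenever }Cb=w_{m+1}.
\]
By Lemma~\ref{lem:kal} and~\eqref{eq:conv}, this is $(I_{k+1})$ for the input~\eqref{eq:law}.

Every stationary point of $f_k$ is a saddle point, so the linear stationarity equations determine $a_k$ uniquely. The law is therefore linear. Finally, $(I_k)$ implies~\eqref{eq:any}. This proves (c) and both formulas. The lower bound in case (b) allowed a separate law for each schedule, so $\Gamma_\ell\le\sup_\sigma\Gamma_\ell(\sigma)$. The reverse inequality is immediate.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{Step 1: small-time scaling.} Choose state coordinates with integer weights $\kappa_\beta\ge1$ such that $\range[B\ \cdots\ A^{j-1}B]$ consists of the coordinates of weight at most $j$. Let $X_j$ be the span of those of weight exactly $j$, and put $\delta_h=\operatorname{diag}(h^{\kappa_\beta-1/2})$. The change of variables
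\[
\tilde x(s)=\delta_h^{-1}x(t+hs),\qquad\tilde u(s)=h^{1/2}u(t+hs),\qquad\tilde y_\alpha(s)=h^{1/2-r_\alpha}y_\alpha(t+hs)
\]
preserves energy. It produces the system $(A_h,B,C_h)$, where
\[
(A_h)_{\beta'\beta}=h^{1+\kappa_\beta-\kappa_{\beta'}}A_{\beta'\beta},\qquad(C_h)_{\alpha\beta}=h^{\kappa_\beta-r_\alpha}C_{\alpha\beta}.
\]
By the choice of coordinates, entries carrying a negative power of $h$ vanish. So $A_h$ and $C_h$ are polynomials in $h$. Also $\range B=X_1$, $A_0X_j=X_{j+1}$, and $C_0$ maps $X_j$ onto the output coordinates with $r_\alpha=j$. Hence $(A_h,B)$ is controllable and $C_h$ has full row rank for every $h\ge0$.

Let $c_{h,\alpha}$ be the rows of $C_h$. Let $O_h$ have the rows $c_{h,\alpha}A_h^q$ with $0\le q<r_\alpha$, and put $O=O_1$. The vector $O_h\tilde x$ lists the derivatives $\tilde y_\alpha^{(q)}$ of these orders. Thus $\ZZ\subseteq\ker O$ and $\ker O_h=\delta_h^{-1}\ker O$ for $h>0$.

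The row $c_{0,\alpha}A_0^{r_\alpha-j}$ is supported on $X_j=\range A_0^{j-1}B$. Its product with $A_0^{j-1}B$ is row $\alpha$ of $D$. Therefore $\rank O_0=\rho$. Moreover $c_{0,\alpha}A_0^{r_\alpha}=0$, so $\ker O_0$ is the unobservable subspace of $(C_0,A_0)$.

The space $U=\range O_0^\top$ has dimension $\rho$ and is invariant under every $\delta_h$. For small $h$,
\begin{equation}\label{eq:inj}
|\xi|\le K|O_h\xi|\qquad(\xi\in U).
\end{equation}
Hence $U\cap\ker O=\{0\}$, and
\begin{equation}\label{eq:dim}
\dim\ZZ\le\dim\ker O\le n-\rho .
\end{equation}
In particular, \eqref{eq:rank} implies $\ZZ=\ker O$ and $\R^n=U\oplus\ZZ$.

\emph{Step 2: necessity in (a).} Suppose $\Gamma_\ell<\infty$, and let
\[
\mathcal N_\ell=\{\xi:C_0\e^{A_0j}\xi=0\text{ for }j=0,\dots,\ell-1\}\supseteq\ker O_0 .
\]
Take $t_j=\bar T+(j-1)h$ for $j\ge1$, and fix $\xi\in\mathcal N_\ell$. Let $\xi_j^h$ be the orthogonal projection of $\e^{A_0j}\xi$ onto $\ker C_h$. Since $C_0$ has full row rank, $\xi_j^h\to\e^{A_0j}\xi$ as $h\to0$, for $0\le j<\ell$.

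Steer from rest through the states $x(t_{j+1})=\delta_h\xi_j^h$ by minimum energy transfers. All $\ell$ samples are zero. The first transfer has energy tending to zero because its target does. The others do as well, because in scaled variables they approach a free motion of the controllable pair $(A_0,B)$. Thus $b_h=\delta_h\xi^h_{\ell-1}$ satisfies $|b_h|_{P_{0,\ell}}\to0$.

By \eqref{eq:lmi} and~\eqref{eq:conv}, we can write $b_h=b_h'+b_h''$ with $|b_h'|_{P_{1,\ell}}\to0$ and $b_h''\in\ZZ$. The state $b_h'$ is reached from zero in time $(\ell-1)h$ with vanishing energy, so $\delta_h^{-1}b_h'\to0$. Hence $\e^{A_0(\ell-1)}\xi$ is a limit of vectors in $\delta_h^{-1}\ZZ$. Applying this to a basis of $\mathcal N_\ell$ gives $\dim\ZZ\ge\dim\mathcal N_\ell\ge n-\rho$. With~\eqref{eq:dim}, we obtain~\eqref{eq:rank} and also
\begin{equation}\label{eq:Nl}
\mathcal N_\ell=\ker O_0 .
\end{equation}

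\emph{Step 3: sufficiency in (a).} Assume~\eqref{eq:rank}. If $\ell=\nu=1$, then $\ZZ=\ker O=\ker C$, and Remark~\ref{rem:one} applies. So let $\ell\ge\max(\nu,2)$ and $m=k+\ell-1$. We claim that every trajectory with input $v$ and zero samples at $t_k,\dots,t_m$ satisfies
\begin{equation}\label{eq:cut}
|x(t_m)|_{P_{k,m}+Z}\le K\mu,\qquad\mu:=\|v\|_{[t_k,t_m]}+|x(t_k)| .
\end{equation}

Write $x(t_k)=a+\xi$ with $a\in U$ and $\xi\in\ZZ$, and subtract the optimal nulling trajectory of $\xi$. This leaves a trajectory $x'$ starting at $a$, with zero samples and an input $v'$ such that
\[
\|v'\|_{[t_k,t_m]}\le K\mu,\qquad|x(t_m)-x'(t_m)|_Z\le|\xi|_Z\le K\mu .
\]
Scale $x'$ and $v'$ with $h=t_m-t_k\le\ell\bar T$, so that the window becomes $[0,1]$. Put $\tilde a=\delta_h^{-1}a\in U$. The scaled state is bounded by $K(|\tilde a|+\|v'\|)$.

Each $\tilde y_\alpha$ has at least $r_\alpha$ zeros in $[0,1]$. By Rolle's theorem, its derivatives of order below $r_\alpha$ are bounded by $\int_0^1|\tilde y_\alpha^{(r_\alpha)}|$. The state coefficient in $\tilde y_\alpha^{(r_\alpha)}$ is $c_{h,\alpha}A_h^{r_\alpha}=O(h)$. Therefore
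\[
|O_h\tilde a|\le K\big(h|\tilde a|+\|v'\|\big).
\]
By~\eqref{eq:inj}, there is $h_0\in(0,1]$ such that
\begin{equation}\label{eq:short}
|\tilde a|\le K\|v'\|_{[t_k,t_m]}\qquad\text{if }h\le h_0 .
\end{equation}
For $h>h_0$ we have $|\tilde a|\le K|x(t_k)|$ directly. In both cases the scaled state is at most $K\mu$.

Now build a new trajectory. Stay at the origin until the longest sampling interval of the window begins. Transfer to $x'$ during that interval, and follow $x'$ afterwards. All its samples are zero. The interval has scaled length at least $1/\ell$. By compactness, the Gramians of $(A_h,B)$ on such intervals are uniformly positive definite for $0\le h\le\ell\bar T$. Thus $|x'(t_m)|_{P_{k,m}}\le K\mu$, and \eqref{eq:conv} gives~\eqref{eq:cut}.

For $b\in\ker C$, apply~\eqref{eq:cut} to the least-energy trajectory from rest to $b$ with zero samples. By~\eqref{eq:obs}, $|b|_{P_{k,m}+Z}\le K|b|_{P_{0,m}}$. Hence $P_{0,m}\preceq K(P_{k,m}+Z)$, and \eqref{eq:lmi} holds for some finite $\gamma$.

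\emph{Step 4: statement (b).} The trajectories with $y\equiv0$ are exactly those that stay in $\ker O$. Suppose some $F$ satisfies $(A+BF)\ker O\subseteq\ker O$. Such an $F$ exists if $D$ has full row rank. It also exists under~\eqref{eq:rank}, because then every state of $\ker O=\ZZ$ can be kept in that subspace~\cite[Ch.~4]{TSH}.

Since $\ker OB=\ker D$, the zero-output trajectories are those of the pair $\big((A+BF)|_{\ker O},\,B|_{\ker D}\big)$. By observability, such a trajectory has an $L^2$ state whenever it has an $L^2$ input. So $\ZZ=\ker O$ if and only if this pair is stabilizable. By the Hautus test, this is equivalent to
\begin{equation}\label{eq:ros}
\dim\ker\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}=\dim\ker D\qquad\text{for all }\operatorname{Re}s\ge0 .
\end{equation}
In particular, \eqref{eq:rank} implies~\eqref{eq:ros} for every follower.

For a right-invertible follower, the matrix in~\eqref{eq:ros} has full row rank for generic $s$. Then \eqref{eq:ros} says that $\rank D=p$ and the follower is minimum phase. Conversely, these two properties give $\ZZ=\ker O$ and $\rho=\sum_\alpha r_\alpha\ge\rank O$. With~\eqref{eq:dim}, this yields~\eqref{eq:rank}.

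Finally, if $\rank D=p$, then $O_0$ has full row rank. The free outputs of $(C_0,A_0)$ are then all vectors of polynomials of degrees below $r_\alpha$. If $\ell<\nu$, a nonzero one vanishes at $0,\dots,\ell-1$. So \eqref{eq:Nl} fails and $\Gamma_\ell=\infty$.

\emph{Step 5: statement (c).} Suppose $0\ne\xi\in\ZZ$, and use the schedule of Step 2. Reach $\xi$ at $t_1$ and then apply $z_\xi$. The samples are zero, the energy is at most $E=|\xi|^2_{G(\bar T)}+|\xi|_Z^2$, and $x(t_\ell)\to\xi$ as $h\to0$. Hence $\liminf\xi^\top P_{0,\ell}\xi\ge|\xi|^4/E$, while $P_{1,\ell}\preceq G((\ell-1)h)\to0$. By~\eqref{eq:lmi},
\[
\Gamma_\ell\ge1+\frac{|\xi|^4}{E\,\xi^\top Z\xi}\qquad\text{for every }\ell .
\]

Now let $\ZZ=\{0\}$. Take $h_0$ from~\eqref{eq:short} for windows of $q=\max(\nu,2)$ samples, and put $M=(q-1)\lceil L/h_0\rceil$. A block of $M$ consecutive intervals either contains such a window of length at most $h_0$, or is longer than $L$. For a trajectory with zero samples, \eqref{eq:short} or Lemma~\ref{lem:obs} therefore bounds the state at one point of the block by $K$ times the input norm on the block. The block has length at most $M\bar T$, so such a bound also holds at its start. By~\eqref{eq:cut}, there is a constant $K_1>1$, independent of $\ell$, with
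\begin{equation}\label{eq:block}
|x(t_{j+M})|^2_{P_{j,j+M}}\le K_1\|v\|^2_{[t_j,t_{j+M}]} .
\end{equation}

Let $v$ be the least-energy input from rest to $b\in\ker C$ at $t_m$ with zero samples, and put $e_j=\|v\|^2_{[0,t_j]}$. Optimality and~\eqref{eq:block} give $e_{j+M}\le K_1(e_{j+M}-e_j)$ for $j+M\le m$. Thus $e_j\le\theta e_{j+M}$, where $\theta=1-1/K_1$. For $\ell>M$ and $k=m-\ell+1$, use~\eqref{eq:block} on the block starting at $t_k$ and follow $v$ afterwards. This gives
\[
|b|^2_{P_{k,m}}\le K_1e_{k+M}+e_m\le\big(1+K_1\theta^{\lfloor(\ell-1)/M\rfloor-1}\big)|b|^2_{P_{0,m}} .
\]
Theorem~\ref{thm:ratio} completes the proof.
\end{proof}

\section*{Appendix C}
\begin{proof}[Proof of Theorem~\ref{thm:sync}]
\emph{Necessity.} Condition (i) is immediate. For (ii), take $v\in L^2$ and sample $y=H^1v$ with period $h$. The inputs of follower 1 are bounded in $L^2$. So the common outputs $y_h$ are locally equicontinuous and converge locally uniformly to $y$ as $h\to0$. If a polynomial row $q(s)$ annihilates $H^2$, then $q(d/dt)y_h=0$ as a distribution, and hence $q(d/dt)y=0$. Since $v$ is arbitrary, $qH^1=0$. This applies to every ordered pair of followers and proves (ii).

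Suppose (iii) fails for followers 1 and 2, first at index $j$, with $\YY_j^1\not\subseteq\YY_j^2$. Choose a row $c$ that annihilates $\YY_j^2$ but not $\YY_j^1$. It annihilates $\YY^1_{j-1}=\YY^2_{j-1}$, and $cC^1(A^1)^{j-1}B^1\mu=1$ for some vector $\mu$.

By controllability, follower 1 has a smooth input that vanishes near $0$, equals $\mu$ from $\bar T$ on, and gives $x^1(\bar T)=0$. Its output $y$ satisfies $(cy)^{(j)}(\bar T)=1$. By (ii), $H^1=H^2X$ for a rational matrix $X$, so follower 2 also produces $y$ with a smooth input.

Sample $y$ at $t_k=\bar T+(k-1)h$. Then $E^2_{j+\ell}=O(1)$. Also $E^1_{j+\ell}=O(h)$, because follower 1 can rest until $\bar T$. Let $\eta$ be $c$ times the common output. On $[0,t_{j+1}]$, applying~\eqref{eq:any} to follower 1 gives $\|\eta^{(j)}\|=O(h^{1/2})$. Applying it to follower 2 gives $\|\eta^{(j+1)}\|=O(1)$. Hence
\[
\sup|\eta^{(j)}|^2\le\|\eta^{(j)}\|^2/\bar T+2\|\eta^{(j)}\|\,\|\eta^{(j+1)}\|\to0 .
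\]
But $\eta-cy$ vanishes at $t_1,\dots,t_{j+1}$. By Rolle's theorem, $\eta^{(j)}=(cy)^{(j)}$ at some point between them, and this value tends to $1$. The contradiction proves (iii).

\emph{Sufficiency, Step 1: stable inverses.} By (iii), the followers can use the same adapted output coordinates, with the same $r_\alpha$. Put $\Delta(s)=\operatorname{diag}((s+1)^{r_\alpha})$. For each follower, $\tilde H=\Delta H$ has the realization $(A,B,\tilde C,D)$, where $\tilde C$ has rows $c_\alpha(A+I)^{r_\alpha}$.

If $(sI-A)\xi=B\mu$, then $\tilde C\xi+D\mu=\Delta(s)C\xi$. Thus $(\tilde C,A)$ is detectable, and for $\operatorname{Re}s\ge0$ the system matrix of this realization has the same kernel as the one in~\eqref{eq:ros}. Choose $\Lambda$ with $A_\Lambda=A+\Lambda\tilde C$ Hurwitz, and set
\[
\mathsf M=I+\tilde C(sI-A_\Lambda)^{-1}\Lambda,\qquad
\mathsf N=\mathsf M\tilde H=D+\tilde C(sI-A_\Lambda)^{-1}(B+\Lambda D).
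\]
By (i) and~\eqref{eq:ros}, $\mathsf N$ has rank equal to $\rank D$ throughout $\operatorname{Re}s\ge0$ and at infinity. The stable rational functions form a principal ideal domain~\cite{Vid}. The nonzero entries in the Smith form of $\mathsf N$ over this ring have no zeros in that set, so they are units. Hence some stable $\mathsf N^-$ satisfies $\mathsf N\mathsf N^-\mathsf N=\mathsf N$. With $R=\mathsf N^-\mathsf M$, we obtain for each follower
\begin{equation}\label{eq:R}
R^i\text{ and }R^i\tilde H^i\text{ are stable},\qquad\tilde H^iR^i\tilde H^i=\tilde H^i .
\end{equation}
Let $H^0=[H^1\ \cdots\ H^N]$. By (ii) and~\eqref{eq:R}, $H^iR^i\Delta H^0=H^0$. So follower $i$ reproduces any output $y$ of $H^0$ exactly by applying $R^i\Delta y$.

\emph{Step 2: a common predictor.} Take a minimal realization $(A^0,B^0,C^0)$ of $H^0$. It satisfies~\eqref{eq:nyq}; let $L$ be its constant in Lemma~\ref{lem:obs}. Put $w_0=0$. For each integer $q\ge1$, take a least-energy trajectory of this realization on $[(q-1)L,qL]$, with free initial state, that meets the waypoints in that interval. Let $\xi_q$ be its terminal state.

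Run a copy of the realization from rest, with state $\bar x$, input $\bar v$ and output $\bar y$. Use $\bar v=0$ on $[0,L]$. On $[qL,(q+1)L]$, transfer it with minimum energy to $\e^{A^0L}\xi_q$. On $[0,t_j]$, these signals depend only on the data with index at most $j$.

Suppose the waypoints are samples of $y=H^0v_0$, with $v_0\in L^2$ and state $x$. Lemma~\ref{lem:obs}, applied to a difference of trajectories, gives $|\xi_q-x(qL)|\le K\|v_0\|_{[(q-1)L,qL]}$. Hence $|(x-\bar x)((q+1)L)|\le K\|v_0\|_{[(q-1)L,(q+1)L]}$. On each window, $\bar v$ and $x-\bar x$ are therefore bounded by $K$ times the norm of $v_0$ on that window and the two before it. Summing squares gives $\|\bar v\|+\|x-\bar x\|\le K\|v_0\|$. Since $\Delta H^0$ is proper,
\begin{equation}\label{eq:pred}
\|\Delta(y-\bar y)\|\le K\|v_0\| .
\end{equation}

\emph{Step 3: correction.} Apply a competitive lag-$\ell$ law for the model of follower 1 to the residual waypoints $w_j-\bar y(t_j)$, and call its input $u'$. Set
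\[
y_{\rm c}=\bar y+H^1u',\qquad u^i=R^i\Delta y_{\rm c}.
\]
These are lag-$\ell$ laws. By Step 1, every follower has output $y_{\rm c}$, and $y_{\rm c}(t_j)=w_j$.

Suppose $v\in L^2$ meets all waypoints for follower $i$, and put $y=H^iv$. Then $y=H^0v_0$ with $\|v_0\|=\|v\|$. The input $v'=R^1\Delta(y-\bar y)$ meets the residual waypoints for follower 1, and $\|v'\|\le K\|v\|$ by~\eqref{eq:pred}. Competitiveness gives $\|u'\|\le K\|v\|$.

The signal $y_{\rm c}-y=H^1(u'-v')$ has zero samples. By~\eqref{eq:obs} and the realization of $\tilde H^1$, we get $\|\Delta(y_{\rm c}-y)\|\le K\|v\|$. Finally,
\[
u^i=R^i\tilde H^iv+R^i\Delta(y_{\rm c}-y),
\]
and \eqref{eq:R} gives $\|u^i\|\le K\|v\|$.
\end{proof}

\end{document}
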